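\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Dimension of the Ambiguities in Short-Time Fourier Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many signals fail to be determined by the magnitude of their short-time Fourier transform (STFT). For a generic window of length $W$, any step $L<W$ and complex signals of length $N\geq 14W$, we first compute the exact dimension of the set of ambiguous pairs. It is $2N-4(W-L)+2$ if the sections overlap by at least one half, and $2N-2(W-L)+2$ otherwise. For longer signals the same holds for every window with nonzero taps, provided that $L$ divides $W$ or $W<2L$. We then derive exact sparsity thresholds in a generic dictionary. With at least half overlap, every $k$-sparse signal is determined among all signals if and only if $k\leq 2(W-L)$, and among $k$-sparse signals if and only if $k\leq N/2+W-L$. With less overlap, the contribution of $W-L$ to both thresholds is halved.
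\end{abstract}

\section{Introduction}

A 1D signal is rarely determined by its Fourier magnitude, since the zeros of its $z$-transform can be reflected in the unit circle \cite{H64,BP15,E19}. A classical remedy is to record the magnitude of the short-time Fourier transform (STFT), using a window of length $W$ that advances by $L<W$ samples at a time. Some ambiguities survive. Eldar, Sidorenko, Mixon, Barel and Cohen \cite{ESMBC} observed that if two long runs of zeros cut a signal in two, then the relative sign of the parts is lost. We call this the gap ambiguity.

For $L=1$ and suitable windows, gaps are the only obstruction. Uniqueness for all nonvanishing inputs was proved in \cite{ESMBC}, further conditions appear in \cite{BF16,BEB18}, and \cite{B23} characterizes uniqueness through the support of the signal. Larger steps can be handled by using several windows \cite{LCHSS}, or by assuming that $W\geq 2L$ and that the first $L$ samples are known \cite{NQL83}. With one window and no side information, Jaganathan, Eldar and Hassibi \cite{JEH16} showed that almost every signal is determined whenever $L<W\leq N/2$. Fewer than $4N$ of the magnitudes suffice for a generic signal and window \cite{BCE21}. These last two results place the exceptions in a set of positive codimension, but do not determine its size.

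The size matters for sparse recovery. The experiments in \cite{ESMBC} use inputs that are sparse in a random basis, and compare GESPAR \cite{SBE14}, which searches over sparse signals, with the Griffin--Lim algorithm \cite{GL84}, which searches over all signals. In either case, whether every sparse input is identifiable depends on how large the exceptional set is. Generic sparse and semialgebraic priors have been studied for the power spectrum and for other measurements whose ambiguities are group orbits \cite{ES23,BDES23,BDES24}. For example, $N\geq 4k-3$ suffices for the power spectrum of real $k$-sparse signals \cite{ES23}. No such description of the ambiguities is available for the STFT.

Here, we ask whether the gap ambiguity is the largest family of ambiguities. For a generic window and $N\geq14W$, we show that it has maximal dimension exactly when $W\geq 2L$. Below half overlap it is overtaken by a family of nonvanishing signals. In both regimes we find the dimension exactly, and deduce the exact sparsity thresholds for the two kinds of search. For generic dictionaries, this answers the question about sparsity levels raised at the end of \cite{ESMBC}.

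Our proof extends a signal one section at a time, as in \cite{NQL83}, and counts dimensions across adjacent sections, as in \cite{JEH16,BCE21}. The new ingredient is a sharp count of the parameters lost where two signals with the same measurements begin, continue and cease to differ.

\section{Ambiguities of STFT Measurements}

\subsection{The STFT}

Let $x\in\CC^N$, with indices taken modulo $N$. We assume throughout that $1\leq L<W$, that $L$ divides $N$, and that $N\geq 2W-1$. The STFT is
\begin{equation}
X_g(m,l)=\sum_{n=0}^{N-1}x[n]g[mL-n]e^{-2\pi\ii ln/N},
\end{equation}
where $g$ is $N$-periodic. The taps $w_j=g[-j]$, $0\leq j<W$, are nonzero, and $g$ vanishes on the rest of a period. \emph{Section} $m$ is the interval $[mL,mL+W)$, and we put
\begin{equation}
X_m(z)=\sum_{j=0}^{W-1}w_jx[mL+j]z^j .
\end{equation}
On the unit circle $|X_m|^2$ is a trigonometric polynomial of degree less than $W$. Knowing $|X_g|$ is therefore the same as knowing every $|X_m|$ on the circle, and any DFT length of at least $2W-1$ gives the same information.

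Write $s=W-L$. Sections $m-1$ and $m$ share the \emph{overlap} $O_m=[mL,mL+s)$. The letter $\tau$ always denotes a complex number of modulus one. A pair $(x,y)$ is \emph{ambiguous} if $|X_g|=|Y_g|$ but $y\neq\tau x$ for every $\tau$. We denote the set of ambiguous pairs by $\cA$.

All sets below are semialgebraic, and their dimensions are real dimensions. We use the following standard facts \cite[Secs.~2.8, 9.3]{BCR}. Projection does not increase dimension. If every nonempty fiber of a semialgebraic map has dimension at most (at least) $d$, then the dimension of the domain exceeds that of the image by at most (at least) $d$. If a set of dimension $d$ is mapped to $\mathbb{R}^b$, then the generic fiber has dimension at most $d-b$. \emph{Generic} means outside a semialgebraic set of smaller dimension. Discrete data such as degrees and supports take finitely many values, so we fix them in each count.

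\subsection{Two Families}

Choose two disjoint overlaps whose complement consists of two nonempty arcs $I_1,I_2$. No section meets both arcs. If $x_1,x_2\neq0$ are supported in $I_1,I_2$ respectively, then
\begin{equation}
\label{eq:gap}
(x_1+x_2,\ \tau_1x_1+\tau_2x_2),\qquad \tau_1\neq\tau_2,
\end{equation}
is ambiguous. This is the gap ambiguity of \cite[Thm.~2]{ESMBC}, with the gaps aligned to the sections. Its dimension is $2N-4s+2$.

When $W<2L$, the samples in $[s,L)$ belong only to section $0$. Take polynomials $E\neq0$ and $H$ with $\deg E<L-s$, $\deg H\leq 2s$ and $H_{2s-j}=\overline{H_j}$, where subscripts denote coefficients. Define $x$ and $y$ on section $0$ by
\begin{equation}
\label{eq:local}
X_0=E\,(H+\ii z^s),\qquad Y_0=E\,(H-\ii z^s).
\end{equation}
Since $z^{-s}H$ is real on the circle, $|X_0|=|Y_0|$ there. Moreover, $x$ and $y$ differ only in $[s,L)$. Extend both by the same nonzero vector outside section $0$, and then multiply $y$ by any $\tau$. The result is an ambiguous pair, from which all the parameters can be read off. This family therefore has dimension
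\[
2(L-s)+(2s+1)+2(N-W)+1=2N-2s+2 .
\]
Let $\cM$ consist of its members with $x$ and $y$ nonvanishing. This is an open condition, and it holds on section $0$ when all coefficients of $E$ and $H$ are positive. Hence $\dim\cM=2N-2s+2$.

\subsection{One Section}

Call a pair $(P,Q)$ of polynomials of degree less than $W$ \emph{balanced} if $|P|=|Q|$ on the circle, and write $p_j=(P_j,Q_j)$ for its coefficients. We use the classical zero-flipping description of such pairs \cite{H64,BP15,E19}. It shows that $P$ determines $Q$ up to a phase and finitely many choices, so the balanced pairs have dimension $2W+1$. It also gives, for a nonzero pair,
\begin{equation}
\label{eq:fact}
(P,Q)=C\cdot(A,A^*),\qquad A^*(z)=z^\delta\overline{A(1/\bar z)},
\end{equation}
where $A$ and $A^*$ are coprime polynomials with maximal degree $\delta$, and $\deg C<W-\delta$.

To see \eqref{eq:fact}, cancel the greatest common divisor to obtain a pair $(A,B)$ of maximal degree $\delta$. Then $AA^*=BB^*$, so $(B^*,A^*)=f\cdot(A,B)$ for a polynomial $f$. Comparing degrees and moduli shows that $f$ is a constant of modulus one, and a rescaling makes $f=1$.

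The factors $A$ and $C$ are unique up to a real scalar. We call $\delta$ the \emph{order} of the pair, and of $A$. The order is zero exactly when $Q=\tau P$. Below, $t_+=\max(t,0)$.

\begin{lemma}
\label{lem:jet}
Let $F$ be a pair of polynomials with $F(0)\neq(0,0)$, and let $\nu\geq0$. Up to real scalars, the polynomials $A$ of order $\delta$ with $\det((A,A^*),F)\equiv0 \bmod z^\nu$ form a set of dimension at most $(2\delta+1-2\nu)_+$.
\end{lemma}

\begin{proof}
Let $B$ be one such polynomial. The congruence defines a real vector space of polynomials $A$ of degree at most $\delta$. On this space consider the real-linear map $A\mapsto G=AB^*-A^*B$. One entry of $F$ is invertible modulo $z^\nu$, so $z^\nu$ divides $G$. Also $G_{2\delta-j}=-\overline{G_j}$. The image thus has dimension at most $(2\delta+1-2\nu)_+$. If $G=0$, then coprimality gives $(A,A^*)=f\cdot(B,B^*)$, and $f$ must be a real constant. Hence the kernel has dimension one.
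\end{proof}

A new section contains $L$ new samples, or $2L$ real parameters. The next lemma shows how many of them are lost when two signals continue to differ.

\begin{lemma}
\label{lem:step}
Fix $p_0,\ldots,p_{s-1}$, not all zero, and let $p_{s-\nu}$ be the first nonzero one. The balanced pairs of order $\delta$ with these coefficients have dimension at most
\begin{itemize}
\item[(a)] $2L$, if $\delta=0$;
\item[(b)] $2L-1$, if $\delta\geq1$;
\item[(c)] $2L-\min(L,2\nu-1)$, if $\delta>L$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $A$ first, applying Lemma~\ref{lem:jet} with $F=z^{\nu-s}\sum_{j<s}p_jz^j$. Since $(A,A^*)$ does not vanish at $0$, the first $s$ coefficients of $C$ are then determined. The dimension is at most
\[
d_1=(2\delta+1-2\nu)_++2(L-\delta)_+ .
\]
As $\nu\geq1$, this proves (a), and (b) for $\delta\leq L$.

For $\delta>L$ we may instead choose $C$ first. It is divisible by $z^{s-\nu}$, which leaves $L+\nu-\delta$ coefficients. Given $C$, the first $\nu$ coefficients of both $A$ and $A^*$ are determined. Allowing for the real scalar, the dimension is at most
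\[
d_2=2(L+\nu-\delta)-1+2(\delta+1-2\nu)_+ .
\]
If $\delta+1\geq2\nu$, then $d_2=2L+1-2\nu$. Otherwise $d_1=0$ or $d_1+d_2=2L$, so $\min(d_1,d_2)\leq L$. This proves (c), and with it the rest of (b).
\end{proof}

We next treat sections in which two signals begin or cease to differ. A balanced pair with $P\neq Q$ is an \emph{entry} if the first $s$ of the $W$ coefficients of $P$ and $Q$ agree, and an \emph{exit} if the last $s$ agree. With the usual substitution $U=P+Q$, $V=P-Q$, a pair is balanced if and only if
\begin{equation}
\label{eq:uv}
\re(U\overline V)=0\quad\mbox{on the circle.}
\end{equation}

\begin{lemma}
\label{lem:end}
Consider balanced pairs with $V\neq0$, and let $a\leq b$ be the lowest and highest exponents in $V$.
\begin{itemize}
\item[(a)] If $U\neq0$, then its lowest and highest exponents add up to $a+b$. In particular, $U=0$ if its exponents are all below $a$ or all above $b$.
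\item[(b)] Fix $a$, $b$, an integer $t\in[a,b+1]$, and $p_0,\ldots,p_{t-1}$. The corresponding pairs have dimension at most $2(b+1-t)+1$ if $t=a$, and at most $2(b+1-t)$ if $t>a$.
\item[(c)] Fix $t\in[0,L]$ and $p_0,\ldots,p_{t-1}$. The corresponding exits have dimension at most $2(L-t)+1$, and at most $2(L-t)$ if $V_j\neq0$ for some $j<t$.
\end{itemize}
In particular, the exits and the entries each have dimension at most $2L+1$.
\end{lemma}

\begin{proof}
The extreme frequencies of a nonzero, purely imaginary trigonometric polynomial are opposite. Applying this to $U\overline V$ gives (a).

For (b), write $C=z^cE$ in \eqref{eq:fact}, with $E(0)\neq0$ and $\deg E=d$. Then $U=EH$ and $V=\ii EK$, where $H=z^c(A+A^*)$ and $K=-\ii z^c(A-A^*)$. These satisfy
\[
H_{\sigma-j}=\overline{H_j},\qquad K_{\sigma-j}=\overline{K_j},\qquad \sigma=2c+\delta.
\]
The extreme exponents of $K$ are $a$ and $b-d$, so $\sigma=a+b-d$. Up to a real scalar, $E$ has $2d+1$ parameters. Given $E$, the coefficients of $H$ and $K$ are known below $t$, and hence also above $\sigma-t$. If $\sigma\geq2t$, which always holds when $t=a$, the dimension is therefore at most
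\[
2d+1+2(\sigma+1-2t)=2(b+1-t)+1-2(t-a).
\]
If $\sigma<2t$, choose $V$ first, using at most $2(b+1-t)$ parameters. Its divisor $E$ has finitely many possibilities up to a complex scalar, and the symmetry of $K$ fixes this scalar up to a real one. Then $H$, and so $U$, is determined.

For an exit we have $b<L$. If $a<t$, apply (b) with $\min(t,b+1)$ in place of $t$. If $a\geq t$, choose $U_t,\ldots,U_{a-1}$ and apply (b) with $a$ in place of $t$. This proves (c). The last statement follows by taking $t=0$, and by reversing the coefficients.
\end{proof}

\subsection{Consecutive Sections}

We attach the terms balanced, order, entry and exit to section $m$ through the pair $(X_m,Y_m)$. Lemma~\ref{lem:step} guarantees only a small loss when the order is small. For a generic window, however, two adjacent sections of small order impose many conditions.

\begin{lemma}
\label{lem:two}
For a generic window, the pairs $(x,y)$ on $[0,W+L)$ for which sections $0$ and $1$ are balanced, with orders $\delta_0,\delta_1\in[1,L]$, have dimension at most $4L+2$.
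\end{lemma}

\begin{proof}
Write the two sections as $C\cdot(A,A^*)$ and $C'\cdot(B,B^*)$, with coefficients $p_j$ and $p_j'$. They are linked by
\begin{equation}
\label{eq:link}
p_{L+j}=h_jp_j',\qquad h_j=w_{L+j}/w_j,\qquad 0\leq j<s.
\end{equation}
The window is freely parametrized by $w_0,\ldots,w_{L-1}$ and $h$. Since $h$ has $2s$ parameters, it suffices to show that the triples $(p,p',h)$ have dimension at most $4L+2+2s=2W+2L+2$.

First choose $A$, using $2\delta_0+1$ parameters. Let $e\neq0$ be the coefficient of $z^{\delta_0}$ in $(A,A^*)$. We fix the set
\[
T=\{j<s:\det(e,p_j')=0\}.
\]

Next choose $p'$. Since $\delta_1\geq1$, the polynomials $B$ and $B^*$ are linearly independent, so $f=\det(e,(B,B^*))$ is nonzero. Let $\mu\leq\delta_1$ be its lowest exponent. By Lemma~\ref{lem:jet}, $B$ has at most $2\delta_1+1-2\mu$ parameters. For $j\in T$, the $j$th coefficient of $C'f$ vanishes. When $j\geq\mu$, this expresses $C'_{j-\mu}$ through lower coefficients of $C'$, and $j-\mu<s\leq W-\delta_1$. Thus $C'$ has at most $2(W-\delta_1-|T|+\mu)$ parameters, and $p'$ has at most $2W+1-2|T|$.

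Finally solve \eqref{eq:link} for $j=s-1,\ldots,0$. At each stage it reads
\[
C_{L+j-\delta_0}\,e-h_jp_j'=\mbox{a known vector}.
\]
If $j\notin T$, both unknowns are determined. If $j\in T$, then $h_j$ determines the other one. This uses at most $2|T|$ parameters, and the remaining coefficients of $C$ use $2(L-\delta_0)$. The total is at most $2W+2L+2$.
\end{proof}

\begin{lemma}
\label{lem:run}
Let $J=s$, or let $J=2\lceil s/L\rceil$ and the window be generic. Consider pairs $(x,y)$ on $[0,JL+W)$ for which sections $0,\ldots,J$ are balanced and $y\neq\tau x$ for every $\tau$. The signals $x$ that occur form a set of codimension at least $s$.
\end{lemma}

\begin{proof}
Suppose first that $y=\tau x$ on some section. After $y$ is replaced by $\bar\tau y$, some other section is an entry or an exit. By Lemma~\ref{lem:end}, the restriction of $x$ to that section lies in a set of codimension at least $2W-(2L+1)=2s-1\geq s$.

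We may therefore assume that every section has order at least one. We may also assume that $x$ does not vanish on the first $\lceil s/2\rceil$ samples of any of $O_1,\ldots,O_J$, since that condition has codimension at least $s$. Lemma~\ref{lem:step} then applies to sections $1,\ldots,J$, with $2\nu-1\geq s$. Because the phase of $y$ is free, the signals $x$ have dimension at least one less than the pairs. It thus suffices to bound the dimension of the pairs by $2W+1+2LJ-s$. Section $0$ contributes at most $2W+1$, so for $J=s$ the bound follows from Lemma~\ref{lem:step}(b).

Now let $J=2\lceil s/L\rceil$. If two adjacent sections have orders at most $L$, then by Lemma~\ref{lem:two} the restriction of $x$ to their union has codimension at least $2(W+L)-(4L+1)=2s-1$. Otherwise at least $J/2$ of the sections $1,\ldots,J$ have order greater than $L$. By Lemma~\ref{lem:step}(c), together they lose at least $\lceil s/L\rceil\min(L,s)\geq s$ parameters.
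\end{proof}

\subsection{The Dimension of the Ambiguities}

Join two points in the support of a signal if they lie in a common section. We call the connected components \emph{pieces}, and call a signal with one piece \emph{connected}. Define
\begin{equation}
\kappa=\begin{cases}2(W-L),&W\geq2L,\\ W-L,&W<2L.\end{cases}
\end{equation}
The following theorem shows that no family of ambiguities is larger than those in \eqref{eq:gap} and \eqref{eq:local}.

\begin{theorem}
\label{thm:dim}
We have $\dim\cA=2N-2\kappa+2$, provided that either
\begin{itemize}
\item[(i)] the window is generic and $N\geq14W$, or
\item[(ii)] the nonzero taps are arbitrary, $N\geq4(L+1)W$, and $L$ divides $W$ or $W<2L$.
\end{itemize}
If in addition $L$ divides $W$, then the ambiguous pairs in which $x$ or $y$ is connected have strictly smaller dimension.
\end{theorem}

\begin{proof}
The two families give the lower bound. We prove the upper bound in Steps 1--5, and the last statement in Step 6.

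\emph{Step 1: Reduction to connected signals.}
For fixed $x$, the signals $y$ with $|Y_g|=|X_g|$ and at most $\gamma$ pieces have dimension at most $\gamma$. Indeed, each $Y_m$ is known up to a phase and finitely many choices, and the phases of two sections are tied together when they share a point of the support of $y$.

Suppose that $x$ has $\gamma\geq2$ pieces. Then at least $\gamma$ pairs $n<n'$ of cyclically consecutive support points lie in no common section. The overlap $O_{\lfloor n/L\rfloor+1}$ lies strictly between such $n$ and $n'$, so $x$ has at least $\gamma s$ zeros. By symmetry we may assume that $y$ has no more pieces than $x$. These pairs have dimension at most
\[
2N-2\gamma s+\gamma\leq2N-4s+2,
\]
and at most $2N-4s+1$ if $y$ is connected.

From now on both signals are connected. The fibers over $x$ then have dimension at most one, so it suffices to show that $x$ lies in a set of codimension at least $2\kappa-1$. In doing so we are free to change the phase of $y$.

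\emph{Step 2: Signals that differ throughout.}
Take $J=2\lceil s/L\rceil$ under (i) and $J=s$ under (ii). Intervals of $J+1$ consecutive sections are disjoint when their starting points are spaced by $(J+1+\lceil s/L\rceil)L$. Since $\lceil s/L\rceil L<W$, this spacing is at most $3W+L$ under (i) and at most $(L+1)W$ under (ii). Hence there are four disjoint such intervals if $W\geq2L$, and two if $W<2L$.

Let $W<2L$. If $y=\tau x$ on some section, then after a change of phase there is an entry, which gives codimension at least $2s-1$. Otherwise Lemma~\ref{lem:run} applies to both intervals and gives codimension at least $2s$. This settles the case $W<2L$.

Let $W\geq2L$ for the rest of the proof. Each of the four intervals contains two disjoint overlaps, namely its first and last $s$ samples. If there is no $\tau$ with $y=\tau x$ on two disjoint overlaps, then Lemma~\ref{lem:run} applies to all four intervals and gives codimension at least $4s$.

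\emph{Step 3: Isolating an entry and an exit.}
We may now assume that $v=x-y$ vanishes on two disjoint overlaps. Put $u=x+y$, and call $m$ a \emph{cut} if $v$ vanishes on $O_m$. Since $v\neq0$, after a shift by a multiple of $L$ there are consecutive cuts $0$ and $r+1$ such that $v$ is nonzero somewhere in
\[
I=[s,(r+1)L).
\]
As $s\geq L$, we have $r\geq1$. None of $1,\ldots,r$ is a cut, so section $0$ is an entry and section $r$ is an exit.

Sections $0,\ldots,r$ cover $[0,\ell)$, where $\ell=rL+W=|I|+2s$. Modulo $N/L$, all cuts lie in $[r+1,N/L]$, and two of them have disjoint overlaps. Thus $N-(r+1)L\geq s$, that is, $\ell\leq N$. It remains to show that the restrictions of $(x,y)$ to $[0,\ell)$ have dimension at most
\begin{equation}
\label{eq:goal}
2\ell-4s+1=2|I|+1 .
\end{equation}

\emph{Step 4: The case $(r+1)L\geq W$.}
Let $q$ be the largest integer with $qL+W\leq(r+1)L$, and write $qL+W=rL+t$. Then $0\leq q<r$ and $1\leq t\leq L$. By Lemmas~\ref{lem:end} and \ref{lem:step}, sections $0,\ldots,q$ use at most $2L+1+2Lq$ parameters. They fix the pair on $[0,rL+t)$, which includes the first $t$ samples of the exit. Since
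\[
2L+1+2Lq+2(L-t)=2\ell-4s+1,
\]
we must show that the continuations to $[0,\ell)$ have dimension at most $2(L-t)$. This is Lemma~\ref{lem:end}(c), unless $v$ vanishes on $[rL,rL+t)$.

In that remaining case, let $\mathcal E$ be the set of all continuations that make section $r$ an exit, with no condition on the other sections. Then $\dim\mathcal E\leq2(L-t)+1$. Let $v'\neq0$ be the part of $v$ in $[rL+t,(r+1)L)$. Multiplying $v'$ by $\lambda>0$, with $u$ fixed, defines a free action on $\mathcal E$.

Section $q+1$ contains the support of $v'$. To the left of this support it contains $O_{q+1}$, where $v$ is not identically zero. In this section $V$ therefore has the form $V''+\lambda V'$, with $V'',V'\neq0$ and every exponent of $V''$ below every exponent of $V'$. If \eqref{eq:uv} holds for two values of $\lambda$, then it holds for $V''$ and $V'$ separately, and Lemma~\ref{lem:end}(a) forces $U=0$.

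Consequently, the actual continuations with $u\not\equiv0$ on section $q+1$ meet each orbit at most once, and have dimension at most $2(L-t)$. If instead $u$ vanishes on section $q+1$, then it vanishes on the first $L$ samples of the exit, and hence on the whole exit by Lemma~\ref{lem:end}(a). The continuation is then determined by $v'$, which has $2(L-t)$ parameters.

\emph{Step 5: The case $(r+1)L<W$.}
Here $W-L<(r+1)L<W$, so $L$ does not divide $W$ and (i) holds. Sections $0$ and $r$ intersect in $[rL,W)$, which contains $I$. Let $\alpha\leq\beta$ be the extreme support points of $v$ in $I$.

We claim that within $[0,\ell)$, the signal $u$ is supported in $[rL,W)$. Suppose that its first support point is $n<rL$. By Lemma~\ref{lem:end}(a) in section $0$, it is also nonzero at $\alpha+\beta-n\in(\beta,W)$. Its last support point in section $r$ is thus at least $\alpha+\beta-n$. By the same lemma, its first support point in section $r$ is at most $n$, which is impossible. The interval $[W,\ell)$ is treated symmetrically.

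We now count triples $(w,x,y)$, fixing
\[
S=\{n\in[rL,\alpha):u[n]\neq0\}.
\]
Set aside the taps $w_{n-rL}$ with $n\in S$, and choose the others using $2W-2|S|$ parameters. The taps set aside have indices below $L$, so in section $0$ they multiply only zeros. By Lemma~\ref{lem:end}(b) with $t=a$, applied to section $0$, the pair has at most $2|S|+2|I|+1$ parameters.

In section $r$, we now know $V$ and all coefficients of $U$ from the lowest exponent of $V$ onward. Equation \eqref{eq:uv} is real-linear in $U$, so by Lemma~\ref{lem:end}(a) it determines the lower coefficients. These include $w_{n-rL}u[n]$ for $n\in S$, so the remaining taps are determined. The triples have dimension at most $2W+2|I|+1$, which gives \eqref{eq:goal} for a generic window.

\emph{Step 6: The case in which $L$ divides $W$.}
In view of Steps 1 and 2, we need only improve the codimension in Step 4 from $4s-1$ to $4s$. Now $t=L$. If one of the sections $1,\ldots,q$ has positive order, then Lemma~\ref{lem:step}(b) gives the improvement. Otherwise we show that $x$ vanishes on $O_0$ and $O_{r+1}$, which is a condition of codimension $4s$.

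If $q=0$, then $I=[rL,W)$, and the support argument of Step~5 applies unchanged. If $q\geq1$, then $y=\tau x$ on $[L,(r+1)L)$ for a single $\tau\neq1$, because none of $1,\ldots,q$ is a cut. For a suitable real $\lambda$, the signal $u'=u+\ii\lambda v$ is a multiple of $y-\tau x$, and so vanishes on that interval. Replacing $u$ by $u'$ preserves \eqref{eq:uv}. Lemma~\ref{lem:end}(a) then shows that $u'$ vanishes on the entry and on the exit. Thus $u'$ and $v$, and therefore $x$, vanish on $O_0$ and $O_{r+1}$.
\end{proof}

Theorem~\ref{thm:dim} also measures the exceptional set in the almost-everywhere guarantee of \cite{JEH16}, for periodic boundaries. Project $\cA$ onto $x$, noting that the phase of $y$ is free, and use Step~1 and the two families. The signals that are not determined up to phase have codimension exactly $2s-1$ when $W<2L$, exactly $4s$ when $L$ divides $W$, and $4s-1$ or $4s$ in the remaining cases.

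The square window shows that the restrictions in (ii) cannot simply be dropped. First let $L\geq2$ divide $W$. Take $A$ of order one and polynomials $C_m$ of degree at most $L-2$, not all zero. The signals with coefficient polynomials
\[
A\sum_{m=0}^{N/L-1}z^{mL}C_m\qquad\mbox{and}\qquad A^*\sum_{m=0}^{N/L-1}z^{mL}C_m
\]
form an ambiguous pair. The choice $A=1$, $A^*=z$ gives a shift of the kind described in \cite{ESMBC}. This family has dimension $2N-2N/L+3$, which exceeds $2N-4s+2$ whenever $N\leq2Ls$. A length of order $LW$ is therefore necessary for a statement about all windows.

Next let $L\geq2$, $W>2L$ and $W\equiv-1 \bmod L$. The sections containing the sample $s$ cover $[0,2s]$, and their common part is $[s-L+1,s+L-1]$. Let $v$ equal $\ii$ at $s$ and zero elsewhere. Let $u$ be conjugate symmetric about $s$ on the common part, zero on the rest of $[0,2s]$, and arbitrary outside. Then \eqref{eq:uv} holds in every section. Allowing a common complex factor and a phase on $y$, we obtain a family of dimension $2N-4s+2L$. Thus genericity is needed here, however large $N$ is.

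\section{Sparse Phase Retrieval}

Let $\bD\in\CC^{N\times R}$ be a dictionary with $R\geq N$, and let $1\leq k\leq N$. A signal is $k$-sparse if it is a combination of at most $k$ columns of $\bD$. A method that ignores sparsity has a unique target only if the input is determined among all signals. A method that enforces sparsity needs uniqueness only among sparse signals. We obtain both thresholds by combining Theorem~\ref{thm:dim} with an incidence count of the type used in \cite{BCE06,ES23,BDES23}.

\begin{theorem}
\label{thm:sparse}
Assume (i) or (ii) of Theorem~\ref{thm:dim}, and consider the following properties of $\bD$:
\begin{itemize}
\item[(a)] the STFT magnitude determines every $k$-sparse signal, up to phase, among all signals;
\item[(b)] it determines every $k$-sparse signal, up to phase, among $k$-sparse signals.
\end{itemize}
Property (a) holds for almost every $\bD$ if and only if $k\leq\kappa$. Property (b) holds for almost every $\bD$ if and only if $2k\leq N+\kappa$. Above its threshold, each property fails for almost every $\bD$ if $W\geq2L$, and on a nonempty open set of dictionaries if $W<2L$.
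\end{theorem}

\begin{proof}
\emph{Sufficiency.}
A group of dimension three acts freely on $\cA$, by a common positive factor and a separate phase on each signal. The action preserves sparsity. Also, the two signals of an ambiguous pair are linearly independent.

For (a), consider triples $(\bD,c,y)$ in which $c$ has at most $k$ nonzero entries and $(\bD c,y)\in\cA$. For $c\neq0$ the map $\bD\mapsto\bD c$ is onto $\CC^N$, so the triples have dimension at most $2k+2NR-2N+\dim\cA$. Every nonempty fiber over $\bD$ has dimension at least three. The dictionaries violating (a) thus have dimension at most $2NR+2k-2\kappa-1$, which is less than $2NR$ when $k\leq\kappa$.

For (b), consider $(\bD,c,c')$ with $c,c'$ sparse and $(\bD c,\bD c')\in\cA$. The vectors $c,c'$ are independent, so $\bD\mapsto(\bD c,\bD c')$ is onto $\CC^{2N}$. The dictionaries violating (b) have dimension at most
\[
4k+2NR-4N+\dim\cA-3=2NR+2(2k-N-\kappa)-1 ,
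\]
which is less than $2NR$ when $2k\leq N+\kappa$.

\emph{Necessity for $W\geq2L$.}
It suffices to take the smallest $k$ above each threshold. Choose the arcs in \eqref{eq:gap} with at least two points each, and let $Z$ be the space of signals supported in $I_1\cup I_2$. Its complex codimension is $2s$. Let $\bD$ be generic. Then no nonzero combination of at most $2s+2$ columns is supported in a single arc.

The span of $2s+1$ columns contains a nonzero element of $Z$. It is nonzero on both arcs, so (a) fails.

For (b), we have $2k-N\in\{2s+1,2s+2\}$. Let $F_1$ be spanned by columns $1,\ldots,k$, and $F_2$ by columns $N-k+1,\ldots,N$. For $x_1+x_2\in Z$, the conditions $x_1+x_2\in F_1$ and $x_1-x_2\in F_2$ amount to $2(N-k)<N-2s$ complex linear equations. They have a nonzero solution. If $x_1$ or $x_2$ vanished, then the other would lie in $F_1\cap F_2$, which is spanned by $2k-N$ columns. This was excluded, so the pair is ambiguous and (b) fails.

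\emph{Necessity for $W<2L$.}
Choose $(x,y)\in\cM$ near which $\cM$ is a manifold of dimension $2N-2s+2$ and both coordinate projections have constant rank. Nonvanishing signals are connected, so by Step~1 both ranks are at least $2N-2s+1$.

Let $\mathcal T$ be the tangent space. Let $\mathcal N$ be the real space of pairs $(\phi,\psi)$ of complex linear functionals such that $\re(\phi(\xi)+\psi(\eta))=0$ for all $(\xi,\eta)\in\mathcal T$. Then $\dim\mathcal N=2N+2s-2$. The subspaces of $\mathcal N$ given by $\psi=0$ and by $\phi=0$ each have dimension at most $2s-1$.

Since $\cM$ is invariant under the group above, $\mathcal T$ contains $(x,y)$, $(\ii x,0)$ and $(0,\ii y)$. It does not contain $(x,0)$, because $\|X_g\|^2=\|Y_g\|^2$ on $\cM$. Hence the elements of $\mathcal N$ with $\phi(x)=\psi(y)=0$ form a subspace $\mathcal N'$ of dimension $2N+2s-3$.

Suppose that $2k>N+s$. Let $F_1$ be spanned by $x$ and $k-1$ further vectors, and $F_2$ by $y$ and another $k-1$ vectors. An element of $\mathcal N$ that annihilates $F_1\times F_2$ lies in $\mathcal N'$. Up to scale, the elements of $\mathcal N'$ with $\phi,\psi\neq0$ have at most $2N+2s-4$ parameters, and each imposes $4(k-1)>2N+2s-4$ real conditions on the added vectors. Those with exactly one nonzero functional have at most $2s-2$ parameters, and each imposes $2(k-1)>2s-2$ conditions. For generic added vectors, no nonzero element of $\mathcal N$ therefore annihilates $F_1\times F_2$. That is, $F_1\times F_2$ meets $\cM$ transversally at $(x,y)$.

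Any two subspaces are spanned by subsets of one basis. Take a dictionary that contains such a basis for $F_1$ and $F_2$. Transversal intersections persist under small perturbations, so (b) fails for all nearby dictionaries. For (a), use $F_2=\CC^N$. Only the elements with $\psi=0$ then matter, and the argument requires only $k>s$.
\end{proof}

For example, take the square window with $W=16$ and $N=576$, so that (ii) holds for $L=1,2,4,8$. The thresholds in (a) are then $30$, $28$, $24$ and $16$, while those in (b) are $303$, $302$, $300$ and $296$. The first threshold does not depend on $N$, and neither depends on the number of columns in the dictionary.

We can also compare with a single oversampled Fourier transform, as was done experimentally in \cite{ESMBC}. There (a) fails already for $k=1$, since a generic column is not a multiple of its conjugate reflection. The pairs with equal Fourier magnitudes have dimension $2N+1$, and the count above gives (b) for $2k\leq N$. The STFT thus raises the first threshold from $0$ to $\kappa$, and extends the second guarantee by $\kappa/2$.

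\section{Conclusion}

In this letter we computed the dimension of the set of pairs that the STFT magnitude cannot distinguish. Gaps attain this dimension when the sections overlap by at least one half. With less overlap, it is attained by nonvanishing signals that differ within a single section. The dimension yields exact sparsity thresholds in generic dictionaries, both with and without a sparsity constraint in the recovery.

Our results concern uniqueness for complex signals, and do not address stability or efficient recovery. They assume a DFT length of at least $2W-1$ and a signal that is long compared with the window, so they do not cover the short real signals and length-$W$ DFTs simulated in \cite{ESMBC}. It would be interesting to find the dimension in that setting, and to learn whether the jump at $W=2L$ is related to the transition observed at the same overlap for semidefinite recovery in \cite{JEH16}.

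\end{document}
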